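\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\us}{u_\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Descent Learns Multi-Hop Geometric Recall\\ from Single-Hop Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does training store facts in the geometry of embeddings, and what else does that geometry contain? Hand-built models recall $R$ relations over $N$ entities in dimension $O(R\log N)$, and answer $k$-hop queries in dimension $O(R^k\log N)$ by writing a tree of answers into each embedding. We prove that gradient descent produces both mechanisms from single-hop facts alone. For a small, orthogonally initialized MLP with learned embeddings, we solve the joint cross-entropy dynamics at $d=\Theta(\log N)$. The MLP only changes scale, and each embedding becomes a linear superposition of its neighbors in the knowledge graph. With untied embeddings, recall has a sharp threshold at $d=\log N/\log\frac{R}{R-2}$. With tied embeddings the superposition is recursive, and applying the trained MLP $k$ times answers $k$-hop queries, with no multi-hop training example and no chain-of-thought. This ability has its own sharp threshold, which we compute for every $k$ and which is about $2(2R)^k\log N/(k+1)^2$ for large $R$. The proof shows that training is a power iteration on a regular tree.
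\end{abstract}

\section{Introduction}

A language model usually meets facts one at a time, and is later asked to combine them. It may read who wrote a book in one document and where that author was born in another. Two questions follow: \emph{what representation does training build for the individual facts, and when does that representation already support their composition?}

Most training analyses describe associative memories, in which embeddings are fixed and facts are written into weight matrices \citep{bietti,nichani}. With learned embeddings, experiments point to a \emph{geometric} memory instead, and its origin is poorly understood \citep{noroozizadeh}. \citet{ravfogel} give a concrete model of it for $R$ bijections on $N$ entities. They construct a transformer of dimension $O(R\log N)$ in which each subject embedding superposes its attributes and a small MLP selects one. A second construction, of dimension $O(R^k\log N)$, stores the entire $k$-hop evaluation tree in the embedding. Their experiments suggest that training finds the first mechanism. They do not analyze training, and their multi-hop experiments use multi-hop supervision.

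We analyze training on their task, at logarithmic dimension, with the embeddings and the MLP updated together. It turns out that one process yields both constructions. Gradient descent makes each embedding a superposition of the embeddings of its neighbors. If input and output embeddings are tied, the neighbors are themselves superpositions of their neighbors, and so on. The evaluation tree therefore appears as a by-product of fitting single-hop facts. Its $k$-th level has a strength that we compute exactly, and the dimension determines how many levels can be read.

\paragraph{Our contributions:}
\begin{itemize}
\item \textbf{Geometric recall is learned (Theorem~\ref{thm:one}).} We prove the three effects that \citet{ravfogel} observe: a threshold at $d=\Theta(R\log N)$, linear superposition, and transfer of the frozen MLP to new facts. The thresholds for recall and for transfer come with exact constants.
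\item \textbf{Multi-hop recall without multi-hop data (Theorem~\ref{thm:multi}).} For each $k$ there is an explicit critical dimension. Above it, $k$-hop accuracy jumps from $o(1)$ to $1-o(1)$ after a number of steps independent of $N$. Below it, the accuracy is $o(1)$ after any fixed number of steps.
\item \textbf{An exact solution of the dynamics (Theorem~\ref{thm:dyn}).} A deterministic recursion describes the weights, the embeddings and the loss at every step, including steps after the training loss has vanished.
\end{itemize}

\section{Preliminaries and Problem Setup}\label{sec:setup}

Logarithms are natural, and $\Pi(x)=x/\|x\|$.

\subsection{Task Formulation: Composing Separately Learned Facts}

Let $g_1,\dots,g_R$ be independent uniform permutations of $[N]$, with $R\ge3$. A $k$-hop query consists of a subject $s\in[N]$ and a word $w=(r_1,\dots,r_k)\in[R]^k$. Its answer is $g_w(s)=(g_{r_k}\circ\dots\circ g_{r_1})(s)$. The training set contains the $NR$ single-hop facts and nothing else.

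\subsection{Architecture}

Each entity has a unit input embedding $x_s\in\R^d$ and a unit output embedding $x_y\in\R^d$. The two tables are either \emph{tied} or \emph{untied}. The \emph{knowledge graph} has one vertex $v$ for each embedding vector, and for each fact an edge labeled $r$ from the input vertex $s$ to the output vertex $g_r(s)$. Ignoring directions, it is $\Delta$-regular, where
\[
\Delta=2R\ \text{(tied)},\qquad \Delta=R\ \text{(untied)}.
\]

As in the MLP constructions of \citet{ravfogel}, attention only delivers the subject and the current relation to the MLP. We fix this routing and write the MLP as $F_r:\R^d\to\R^d$. A query is answered by looping it on the hidden state and decoding once, at the end:
\begin{equation}\label{eq:loop}
h_0=x_s,\qquad h_i=\Pi(F_{r_i}(h_{i-1})),\qquad \hat y=\arg\max_y\ip{x_y,h_k}.
\end{equation}

Our results hold for two MLPs, with parameters $\theta=(A,B,\rho_1,\dots,\rho_R)$, where $\rho_r$ is the embedding of relation $r$. Let $O,Q$ be independent Haar orthogonal $d\times d$ matrices and let $\omega_r\in\{\pm1\}^d$ be random signs. We write $\theta(a)$ for the initialization at scale $a$.
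\begin{itemize}
\item \textbf{Gated MLP of width $d$.} Here $F_r(x)=A(\rho_r\odot Bx)$, the signs are i.i.d.\ uniform, and $\theta(a)$ is $A=aO$, $B=aQ$, $\rho_r=a\omega_r$. Set $p=3$.
\item \textbf{ReLU MLP of width $4d$}, for even $R$. Here $F_r(x)=A[Bx+\rho_r]_+$. The vectors $(\omega_{1j},\dots,\omega_{Rj})$, $j\in[d]$, are i.i.d.\ uniform among sign vectors with sum zero. For a constant $\beta$, $\theta(a)$ is the mirrored initialization
\[
A=\tfrac{a}{\sqrt2}[O,-O,-O,O],\quad B=\tfrac{a}{\sqrt2}[Q;-Q;Q;-Q],\quad \rho_r=\beta[\omega_r;\omega_r;-\omega_r;-\omega_r],
\]
where semicolons stack vertically. Set $p=2$.
\end{itemize}
In both cases $\theta(a)$ computes $F_r(x)=a^pV_rx$ on the sphere (for ReLU, provided $\beta>a/\sqrt2$), where
\[
V_r=O\diag(\omega_r)Q .
\]
These orthogonal matrices are independent of the facts. Put $V_w=V_{r_k}\cdots V_{r_1}$. For the edge from $s$ to $y=g_r(s)$, put $V_{ys}=V_r$ and $V_{sy}=V_r^\top$. For vertices joined by a unique shortest path $v,v_1,\dots,v'$, put $V_{vv'}=V_{vv_1}V_{v_1v_2}\cdots$, the product along the path.

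\subsection{Training}

The embeddings start i.i.d.\ uniform on the sphere, and $\theta^0=\theta(a_0)$. The loss is the cross-entropy
\[
\cL=-\frac1{NR}\sum_{s,r}\log P_r(g_r(s)\mid s),\qquad P_r(y\mid s)\propto\exp\big(d\ip{x_y,F_r(x_s)}\big).
\]
The factor $d$ corresponds to embeddings whose coordinates have unit root mean square. All parameters take simultaneous full-batch gradient steps. Embeddings are renormalized after each step, as in \citet{ngpt}:
\[
x_v\leftarrow\Pi\big(x_v-\eta\tfrac{NR}{d}\nabla_{x_v}\cL\big).
\]
Each MLP parameter $W$ follows $W\leftarrow(1-\eta\lambda)W-\eta_W\nabla_W\cL$. In the gated MLP, $\eta_W=\eta$ for $A,B$ and $\eta_W=R\eta$ for $\rho_r$. In the ReLU MLP, $\eta_W=2\eta$ and the $\rho_r$ are not decayed. With these rates, both the embeddings and the matrices $A,B$ move by amounts comparable to their size.

\paragraph{Asymptotic regime.} Fix $R$ and any $\bar\alpha>0$. Choose, in this order, $a_0>0$ small, $\beta$ large, $\eta>0$ small and $\lambda>0$ small. These constants do not depend on $N$, and Appendix~\ref{app:rec} gives explicit conditions. We let $N\to\infty$ with
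\[
d/\log N\to\alpha\in(0,\bar\alpha),
\]
keeping $k$ and the step $t$ fixed. We exclude a countable set of values of $\alpha$, defined in Section~\ref{sec:dyn}, at which an exact tie occurs. The model \emph{succeeds} on a set of queries if, with probability $1-o(1)$, its accuracy is at least $1-N^{-\gamma}$. It \emph{fails} if, with probability $1-o(1)$, its accuracy is at most $N^{-\gamma}$. Throughout, $\gamma>0$ denotes a constant that may depend on all fixed quantities.

\section{Related Work}

\citet{bietti}, \citet{nichani} and \citet{vural} analyze how gradients build associative memories, and \citet{giorlandino} derive a sharp capacity for linear ones. These analyses use fixed embeddings, so the weights must grow with the number of facts. Our MLP has $O(d^2)=O(\log^2N)$ parameters.

Closest to us, \citet{ravfogel} supply the task, the two constructions and the experiments that we set out to explain. \citet{noroozizadeh} ask why local supervision produces global geometry. They give empirical evidence that a spectral bias of cross-entropy is responsible. Theorem~\ref{thm:dyn} proves such a bias for random relational data and identifies its limit. Superposing vectors bound by random linear maps is an old device \citep{plate}, and \citet{zhong} find that random transformers can solve tasks when only their embeddings are trained.

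Models often fail to compose facts learned separately \citep{wang,balesni}. \citet{huang} and \citet{lin} prove forms of two-hop generalization through a nuclear-norm problem with no rank constraint. The theorem of \citet{lin} has one relation per hop and adds identity examples to the data. \citet{rydel} studies composition when relations are translations. For bilinear scores \citep{nickel}, \citet{guu} answer path queries by multiplying relation matrices, as \eqref{eq:loop} does, and observe that errors cascade after single-edge training. \citet{fu} find that looped transformers can miss the second hop even when the intermediate entity is decodable. We know of no earlier proof that single-hop training yields $k$-hop recall at logarithmic dimension, or of the dimension at which it does.

Our proof draws on several known ideas. Orthogonal initialization decouples linear networks \citep{saxe}. Softmax losses on the sphere split into alignment and uniformity \citep{isola}. A softmax over exponentially many random vectors is a random energy model \citep{derrida,lucibello}. Averaging neighbors through orthogonal matrices is vector diffusion \citep{singer}. The limiting correlations are those of the extremal Gaussian wave on a tree \citep{csoka,backhausz}. What we add is the proof that joint training follows this process, and its consequences for recall.

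\section{Factual Recall Learned by Gradient Descent}\label{sec:main}

We first treat single-hop recall, then multi-hop recall, and then the dynamics behind both. Two quantities govern the results:
\begin{equation}\label{eq:xi}
\Xi(k)=\Big(1+k\,\frac{\Delta-2}{\Delta}\Big)(\Delta-1)^{-k/2},\qquad \us=\sqrt{1-e^{-2/\alpha}}.
\end{equation}
The first is the cosine that training eventually creates between $h_k$ and the correct answer. The second is the largest cosine attained by $N$ unrelated entities. We have $\Xi(k)>\us$ exactly when $\alpha$ exceeds
\[
\alpha_k=\frac{2}{-\log(1-\Xi(k)^2)} .
\]
Since $1-\Xi(1)^2=(1-2/\Delta)^2$, the first of these values is $\alpha_1=1/\log\frac{\Delta}{\Delta-2}$.

\subsection{Warm-Up: Learning Single-Hop Recall}

\begin{theorem}\label{thm:one}
For either MLP, with tied or untied embeddings, the following hold.
\begin{enumerate}
\item \textbf{Threshold.} If $\alpha\le\alpha_1$, single-hop recall fails at every step. If $\alpha>\alpha_1$, there is a finite $t_1$ such that it fails at steps $t<t_1$ and succeeds at steps $t\ge t_1$.
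\item \textbf{Superposition.} The average over vertices $v$ of
\[
\Big\|x_v^t-\frac1{2\sqrt{\Delta-1}}\sum_{v'\sim v}V_{vv'}x^t_{v'}\Big\|^2
\]
converges in probability to a constant, and this constant tends to $0$ as $t\to\infty$.
\item \textbf{Transfer.} In the untied model, freeze the MLP and the output embeddings at any step. Draw fresh uniform permutations $g'_r$ and reset each input embedding to $\Pi(\sum_rV_r^\top x_{g'_r(s)})$. Recall of the new facts succeeds if $\alpha>2/\log\frac R{R-1}$ and fails if $\alpha<2/\log\frac R{R-1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:recall}. In the untied model, part 2 says that a subject embedding is approximately $\frac{1}{2\sqrt{R-1}}\sum_rV_r^\top x_{g_r(s)}$, a superposition of its attributes. Superposing \emph{independent} attribute vectors, as in part 3, gives each a cosine of $1/\sqrt R$. Training also moves the attributes toward their subjects, which for large $R$ doubles the cosine. Transfer then needs about four times the dimension that memorization does.

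For $N=4096$ and $R=16$, the untied threshold is $d\approx62$. \citet{ravfogel} report accuracy $0.59$ at $d=48$ and $0.99$ at $d=64$. Their model and optimizer differ from ours and our formula is asymptotic, so this is only a consistency check.

\subsection{Multi-Hop Recall without Multi-Hop Supervision}

Our main result concerns queries that never occur in training.

\begin{theorem}\label{thm:multi}
Train either MLP with tied embeddings on single-hop facts. There are deterministic times $t_1\le t_2\le\dots\le\infty$, independent of $N$, such that the looped model \eqref{eq:loop} fails on $k$-hop queries at every step $t<t_k$ and succeeds at every step $t\ge t_k$. Moreover,
\[
t_k<\infty\iff\alpha>\alpha_k,\qquad\text{and}\qquad
0\le\frac{2(2R-1)^k}{\big(1+k\frac{R-1}R\big)^2}-\alpha_k\le2 .
\]
\end{theorem}

The proof is also in Appendix~\ref{app:recall}, and we give the intuition here. After one hop, the hidden state has cosine only about $\sqrt{2/R}$ with the intermediate entity. This is a noisy copy of that entity's embedding, which in turn contains its own attributes. The MLP is linear for each relation, so the next application exposes the next answer in spite of the noise. Each hop shrinks the signal by roughly $\sqrt{2R-1}$, and recall continues until the signal drops below $\us$.

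For fixed $k$, the threshold has the order $R^k\log N$ of the pre-computation construction of \citet{ravfogel}. The base is $2R-1$ because the learned tree contains incoming edges as well as outgoing ones. Table~\ref{tab} collects the thresholds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Task} & \textbf{Limiting cosine} & \textbf{Critical $d/\log N$} & \textbf{Large $R$}\\
\midrule
One hop, untied & $2\sqrt{R-1}/R$ & $1/\log\frac R{R-2}$ & $R/2$\\[2pt]
One hop, tied & $\sqrt{2R-1}/R$ & $1/\log\frac R{R-1}$ & $R$\\[2pt]
New facts, frozen model & $1/\sqrt R$ & $2/\log\frac R{R-1}$ & $2R$\\[2pt]
$k$ hops, tied & $\Xi(k)$ & $\alpha_k$ & $2(2R)^k/(k+1)^2$\\
\bottomrule
\end{tabular}
\caption{Sharp thresholds after training on single-hop facts.}\label{tab}
\end{table}

\begin{remark}[Chain-of-thought]
Suppose the model decodes and re-embeds an entity after each hop. Each true intermediate entity is uniform, so the error rate is at most $k$ times the single-hop rate. For $\alpha_1<\alpha<\alpha_2$, one trained model therefore solves every fixed number of hops with chain-of-thought, and fails on two hops without it.
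\end{remark}

\begin{remark}[Tying is needed]
A standard symmetry argument shows that the untied model is at chance for $k\ge2$. Replacing every $g_r$ by $\pi\circ g_r$, for a uniform permutation $\pi$, only renames the outputs. The expected accuracy is thus $\Pr[\hat y=(g_{r_k}\circ\pi\circ\dots\circ\pi\circ g_{r_1})(s)]$, with $(\hat y,g)$ independent of $\pi$. Revealing $\pi$ along the path bounds this by $O(k^2/N)$.
\end{remark}

\subsection{Training as Power Iteration on a Tree}\label{sec:dyn}

For $b\ge0$, let $U(b)\in[0,1)$ solve $u=b(1-u^2)$, and let
\[
\varphi(b)=\max_{|u|<1}\big\{bu+\tfrac12\log(1-u^2)\big\}.
\]
The maximum is attained at $U(b)$. Let $\cA$ be the adjacency operator of the infinite $\Delta$-regular tree. On functions of the distance to a root, it acts by $(\cA c)(0)=\Delta c(1)$ and $(\cA c)(j)=c(j-1)+(\Delta-1)c(j+1)$ for $j\geq1$.

Starting from $a_0$ and $c_0(j)=\mathbf 1\{j=0\}$, define
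\begin{equation}\label{eq:rec}
\begin{gathered}
b_t=a_t^p,\qquad u_t=U(b_t),\qquad \ell_t=\tfrac1\alpha+\varphi(b_t)-b_tc_t(1),\qquad \chi_t=\mathbf 1\{\ell_t>0\},\\
a_{t+1}=(1-\eta\lambda)a_t+\eta\chi_t\,(c_t(1)-u_t)\,a_t^{p-1},\\
c_{t+1}\propto(I+\varepsilon_t\cA)^2c_t,\qquad c_{t+1}(0)=1,\qquad \varepsilon_t=\frac{\chi_t\eta b_t}{1-\eta\Delta b_tu_t}.
\end{gathered}
\end{equation}
The parameter $\alpha$ affects $(a_t,c_t)$ only through the bits $\chi_0,\dots,\chi_{t-1}$. Hence only countably many $\alpha$ give $\ell_t=0$ or $c_t(k)=\us$ for some $t,k$. These are the excluded values.

\begin{theorem}\label{thm:dyn}
Fix $t$, $j$ and $\delta>0$. With probability $1-o(1)$:
\begin{enumerate}
\item \textbf{Weights.} $\|\theta^t-\theta(\hat a_t)\|\le N^{-\gamma}$, for deterministic numbers $\hat a_t$ that tend to $a_t$ as $N\to\infty$.
\item \textbf{Embeddings.} For all but an $N^{-\gamma}$ fraction of vertices $v$, every $v'$ at distance $j$ from $v$ satisfies $|\ip{x^t_v,V_{vv'}x^t_{v'}}-c_t(j)|\le\delta$.
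\item \textbf{Loss.} If $\ell_t>0$ then $|\cL/d-\ell_t|\le\delta$ at step $t$. If $\ell_t<0$ then $\cL\le N^{-\gamma}$.
\end{enumerate}
As $t\to\infty$, $c_t(j)$ increases to $\Xi(j)$. If $\alpha>\alpha_1$ and $\lambda$ is below a fixed multiple of $\Xi(1)-\us$, then $\ell_t<0$ for infinitely many $t$.
\end{theorem}

By part 1, the trained MLP is within $N^{-\gamma}$ of a network that does not depend on the facts. Weight decay keeps the iteration going: with $\lambda=0$, the recursion would stop at the first step with $\ell_t<0$.

The proof, in Appendix~\ref{app:dyn}, has three ideas. First, the gradient contributed by the incorrect answers is asymptotically parallel to each embedding, so only attraction along edges changes its direction. Second, on a tree a change of basis at each vertex removes all the matrices $V_r$. The remaining process is rotation invariant, which forces the gradient of the MLP to be proportional to its weights. Third, at logarithmic dimension there may be polynomially many atypical embeddings, and the softmax amplifies their scores exponentially. We show that no unit vector, however it is chosen, can capture more than polylogarithmically many typical queries.

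\section{Discussion}

In the model studied here, geometric memory is the result of a power iteration driven by the cross-entropy loss. The iteration explains linear superposition and the $R\log N$ threshold. With tied embeddings it also writes the evaluation tree into each embedding, so the dimension sets how many hops the model can take without emitting a token. The only property of the training facts that the theorems use is that their graph has few short cycles.

\paragraph{Limitations.} Attention is fixed, the MLP has no skip connection, and it stays linear in the subject for each relation. Orthogonal initialization is essential to the exact solution. It provides a random selector, which training preserves and the embeddings adapt to. In the ReLU case this also requires mirrored weights and large relation embeddings. We do not cover Gaussian initialization, Adam, or $R$, $k$ and $t$ growing with $N$. The thresholds describe this training procedure and are not lower bounds for all weights. Finally, our errors below threshold are unrelated entities, so we do not explain the wrong-relation errors reported by \citet{ravfogel}.

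\appendix
\section{Proofs from Section~\ref{sec:main}}

Write $q=\Delta-1$ and $\psi(u)=\frac1\alpha+\frac12\log(1-u^2)$. On $[0,1)$, the function $\psi$ is decreasing and vanishes at $\us$. We will often use
\begin{equation}\label{eq:psi}
\tfrac1\alpha+\varphi(b)=bU(b)+\psi(U(b)).
\end{equation}
The function $U$ is increasing and $1$-Lipschitz with $U(0)=0$, because its inverse $u/(1-u^2)$ has derivative at least $1$.

\subsection{The Limiting Recursion}\label{app:rec}

Let $f_t(\nu)=\prod_{i<t}(1+\varepsilon_i\nu)$. For vertices $o,v$ of the infinite tree at distance $j$,
\begin{equation}\label{eq:ct}
c_t(j)=\big(f_t(\cA)^2\big)_{vo}\big/\big(f_t(\cA)^2\big)_{oo}.
\end{equation}

\begin{lemma}\label{lem:tree}
For any sequence $\varepsilon_t\in[0,\frac1{2\Delta}]$, the functions \eqref{eq:ct} satisfy:
\begin{enumerate}
\item[(i)] $c_t(j)\ge c_t(j+1)\ge0$, and the first inequality is strict whenever $c_t(j)>0$;
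\item[(ii)] $c_t(j)\le c_{t+1}(j)\le\Xi(j)$;
\item[(iii)] if $\sum_t\varepsilon_t=\infty$, then $c_t(j)\to\Xi(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying $I+\varepsilon\cA$ to a radial function $c$ changes its differences $e(j)=c(j)-c(j+1)$ to
\[
e'(0)=(1-\varepsilon)e(0)+\varepsilon qe(1),\qquad e'(j)=e(j)+\varepsilon e(j-1)+\varepsilon qe(j+1)\quad(j\ge1).
\]
Start from $c_0$ and apply $n$ factors with $\varepsilon>0$. Then $e(j)>0$ for $j\le n$, and $e(j)=c(j)=0$ for $j>n$.

(iii) The operator that averages over the sphere of radius $j$ is $\Phi_j(\cA)$, where $\Phi_0=1$, $\Phi_1(\nu)=\nu/\Delta$ and $\nu\Phi_j=\Phi_{j-1}+q\Phi_{j+1}$. Substitution into this recurrence gives $\Phi_j(2\sqrt q)=\Xi(j)$. The spectral measure $\mu$ of $\cA$ at a vertex has support $[-2\sqrt q,2\sqrt q]$ \citep{kesten}, and
\[
c_t(j)=\int\Phi_jf_t^2\,d\mu\Big/\int f_t^2\,d\mu .
\]
On this interval $f_t$ is positive and nondecreasing. For $\nu<\nu'$ in it,
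\[
f_t(\nu')/f_t(\nu)\ge\prod_{i<t}\big(1+\varepsilon_i(\nu'-\nu)/2\big)\to\infty.
\]
So the normalized measures $f_t^2\,d\mu$ converge weakly to the point mass at $2\sqrt q$.

(ii) On radial functions, $T_i=I+\varepsilon_i\cA$ is a nonnegative tridiagonal matrix. The only $2\times2$ minors with a nonzero subtracted term are the consecutive principal ones, and these are at least $1-\varepsilon_i^2\Delta\ge0$. The two-column matrix $[c_0,\,T_t^2c_0]$ also has nonnegative $2\times2$ minors. By the Cauchy--Binet formula, this remains true after multiplying it by $\prod_{i<t}T_i^2$. The $T_i$ commute, so the resulting columns are positive multiples of $c_t$ and $c_{t+1}$. The minor on rows $0$ and $j$ gives $c_{t+1}(j)\ge c_t(j)$. For the upper bound, extend $\varepsilon_0,\dots,\varepsilon_t$ to a sequence with infinite sum and use (iii).
\end{proof}

We now fix the hyperparameters. Take $a_0>0$ with $a_0^p<\sqrt{1-e^{-2/\bar\alpha}}$, so that $a_0<1$ and $u_0<\us$. Define $\bar a$ by $U(\bar a^p)=\max\{u_0,\Xi(1)\}$, which is less than $1$ as $\Delta\ge3$. Take $\beta\ge\bar a$, and take $\eta$ with
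\[
\eta\Delta\bar a^p\le\tfrac14,\qquad p\eta\bar a^{2p-2}\le1,\qquad \eta(1+\bar a^{p-2})\le\tfrac12 .
\]
Since $\ell_0>0$, the number $c_1(1)$ is positive and does not depend on $\alpha$ or $\lambda$. Choose $a_*\in(0,a_0/2]$ with $a_*^p\le\min\{c_1(1)/2,\,1/\bar\alpha\}$, and finally $0<\lambda\le c_1(1)a_*/4$.

\begin{lemma}\label{lem:rec}
The recursion \eqref{eq:rec} satisfies:
\begin{enumerate}
\item[(i)] $a_*/2\le a_t\le\bar a$ and $0\le\varepsilon_t\le\frac1{2\Delta}$ for all $t$, and $\sum_t\varepsilon_t=\infty$;
\item[(ii)] if $\ell_t>0$, then $u_t<\us$;
\item[(iii)] if $\lambda<(\Xi(1)-\us)a_*/2$, then $\ell_t<0$ for infinitely many $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show by induction that
\begin{equation}\label{eq:inv}
a_t>0\qquad\text{and}\qquad u_t\le\max\{u_0,c_t(1)\}\le U(\bar a^p).
\end{equation}
If this holds up to time $t$, then $a_i\le\bar a$ and $0\le\varepsilon_i\le\frac1{3\Delta}$ for $i\le t$. Lemma~\ref{lem:tree} then gives $c_t(1)\le c_{t+1}(1)\le\Xi(1)$. The third condition on $\eta$ gives $a_{t+1}\ge a_t/2$. Let $\tilde a\in[a_t,\bar a]$ solve $U(\tilde a^p)=\max\{u_0,c_t(1)\}$. Then $c_t(1)-u_t\le p\bar a^{p-1}(\tilde a-a_t)$, so the second condition gives $a_{t+1}\le\tilde a$. This proves \eqref{eq:inv}.

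(i) We have $a_1\ge a_*$. Suppose $t\ge1$ and $a_t\in[a_*/2,a_*]$. Then $b_tc_t(1)<1/\alpha$, so $\chi_t=1$. Also $c_t(1)-u_t\ge c_1(1)/2$ and $a_t^{p-2}\ge a_*/2$, so $a_{t+1}\ge a_t$. A step at most halves $a_t$, hence $a_t\ge a_*/2$ always. A step with $\chi_t=0$ multiplies $a_t$ by $1-\eta\lambda$, so infinitely many steps have $\chi_t=1$. Each of them has $\varepsilon_t\ge\eta(a_*/2)^p$.

(ii) If $u_t\le u_0$ we are done. Otherwise $u_t\le c_t(1)$, and \eqref{eq:psi} gives $0<\ell_t=\psi(u_t)+b_t(u_t-c_t(1))\le\psi(u_t)$.

(iii) Suppose $\ell_t>0$ for all large $t$. By (i), (ii) and Lemma~\ref{lem:tree}(iii),
\[
\liminf_t a_{t+1}/a_t\ge1-\eta\lambda+\eta(\Xi(1)-\us)a_*/2>1,
\]
which contradicts $a_t\le\bar a$.
\end{proof}

\subsection{The MLP and the Graph}

\begin{lemma}\label{lem:block}
Let $0<a\le1.1\,\bar a$. For $\theta$ within a small constant distance of $\theta(a)$ and $x$ near the unit sphere,
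\[
F_r(x)=M_r(\theta)x+m_r(\theta).
\]
Here $M_r,m_r$ are polynomials whose first two derivatives are bounded by $d^{O(1)}$ there, with $M_r(\theta(a))=a^pV_r$ and $m_r(\theta(a))=0$. If $-\nabla_{M_r}\cL=\kappa V_r/R$ and $\nabla_{m_r}\cL=0$ for all $r$, then one training step maps $\theta(a)$ to $\theta\big((1-\eta\lambda)a+\eta\kappa a^{p-1}\big)$.
\end{lemma}

\begin{proof}
For the gated MLP, $M_r=A\diag(\rho_r)B$ and $m_r=0$. By the chain rule,
\[
-\nabla_A\cL=\frac\kappa R\sum_rV_rB^\top\diag(\rho_r)=\kappa a^2O.
\]
In the same way $-\nabla_B\cL=\kappa a^2Q$ and $-\nabla_{\rho_r}\cL=\kappa a^2\omega_r/R$.

For the ReLU MLP, index the neurons by $(j,\sigma,\tau)\in[d]\times\{\pm1\}^2$. Let $Q_j$ be the $j$-th row of $Q$, written as a vector, and let $O_j$ be the $j$-th column of $O$. The neuron has input weights $a\sigma Q_j/\sqrt2$, output weights $a\sigma\tau O_j/\sqrt2$ and relation input $\beta\tau\omega_{rj}$. Since $\beta-a/\sqrt2\ge\bar a/5$, it is active exactly when $\tau=\omega_{rj}$, also after a small perturbation. Thus $M_r=AS_rB$ and $m_r=AS_r\rho_r$ for a fixed diagonal $0/1$ matrix $S_r$. Summing over $\sigma$ gives $M_r=a^2V_r$ and $m_r=0$ at $\theta(a)$.

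Each neuron is active for $R/2$ relations, and for these $V_rQ_j=\tau O_j$. The negative gradient of its output weights is therefore $\frac\kappa R\cdot\frac R2\cdot a\sigma\tau O_j/\sqrt2$. So $-\nabla_A\cL=\kappa A/2$, and likewise $-\nabla_B\cL=\kappa B/2$. Finally $\nabla_{\rho_r}\cL=0$. In both cases, inserting the step sizes gives the claim.
\end{proof}

We extend $V_w$ to words in the letters $r^{\pm1}$ by setting $V_{r^{-1}}=V_r^\top$.

\begin{lemma}\label{lem:trace}
Let $w\in[R]^k$, and let $w'\ne w$ be a word of length at most $k$ in the letters $r^{\pm1}$. Then $\tr(V_{w'}^\top V_w)/d$ converges in probability. The limit is $0$ if $w'$ is shorter than $k$, and has absolute value at most $1/3$ otherwise.
\end{lemma}

\begin{proof}
Conjugation by $Q$ turns $V_r$ into $HD_r$, where $H=QO$ is Haar orthogonal and $D_r=\diag(\omega_r)$. We use asymptotic freeness \citep{collins}: if matrices $D_r$ are independent of $H$, bounded in norm and have a limiting joint distribution, then the normalized trace of each word in $H^{\pm1}$ and the $D_r$ converges in probability to its trace $\tau$ in the model where $H$ is a Haar unitary free from the $D_r$.

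That model is unchanged by $H\mapsto e^{i\vartheta}H$, so a word with nonzero total exponent of $H$ has trace $0$. This leaves only $w'=(r'_1,\dots,r'_k)\in[R]^k$. Write
\[
HD_{r_k}\cdots HD_{r_1}=H^kD^{(k)}_{r_k}\cdots D^{(1)}_{r_1},\qquad D^{(i)}_r=H^{1-i}D_rH^{i-1}.
\]
The families $D^{(1)},\dots,D^{(k)}$ are free. By cyclicity and freeness we can factor out $i=1,2,\dots,k$ in turn, so the limit is $\prod_i\tau(D_{r_i}D_{r'_i})$. A factor with $r_i\ne r_i'$ equals $0$ for the gated MLP. It equals $-1/(R-1)$ for the ReLU MLP, where $R\ge4$. The other factors equal $1$.
\end{proof}

\paragraph{Conventions.} Call a vertex \emph{good} if its ball of radius $n$ is a tree, where $n$ is a constant that is large in terms of the fixed $t,j,k$. Loops and parallel edges count as cycles. Revealing the permutations edge by edge shows that a given vertex is good with probability $1-O(1/N)$. By Markov's inequality, with probability $1-o(1)$ all but $\sqrt N$ vertices are good. We fix $g,O,Q,\omega$ for which this holds, and for which the finitely many traces we need are within a deterministic $o(1)$ of their limits. \emph{From now on, only the initial embeddings are random.}

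A quantity is \emph{negligible} if it is $O(N^{-\gamma})$. Since $d=\Theta(\log N)$, this includes $e^{-\Omega(d)}$, and it is unaffected by factors $d^{O(1)}$. A statement about an index (a vertex, subject or answer) holds \emph{typically} if it fails with negligible probability, over the initial embeddings and an independent uniform choice of the index. We write
\[
\begin{array}{ll}
X\approx Y&\text{if typically }\|X-Y\|\text{ is negligible},\\
X\simeq Y&\text{if, for every fixed }\delta>0,\text{ typically }\|X-Y\|\le\delta.
\end{array}
\]
If $\E\|X\|$ is negligible then $X\approx0$. The converse holds when $\|X\|\le d^{O(1)}$, so such relations may be averaged over the index.

\subsection{A Softmax over Weakly Dependent Vectors}

A \emph{local pair} consists of random unit vectors $(h_s)_{s\in[N]}$ and $(z_y)_{y\in[N]}$ with two properties.
\begin{itemize}
\item Each vector is a function of a deterministic set of $O(1)$ initial embeddings, and each initial embedding lies in $O(1)$ of these sets.
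\item Outside a deterministic negligible fraction of indices, each vector is uniform on the sphere. We call these indices \emph{regular}.
\end{itemize}
We say that $s$ and $y$ are \emph{near} if their sets intersect, and \emph{far} otherwise.

For $\xi$ uniform on the sphere, let
\[
Z(b)=\E e^{db\xi_1},\qquad \hat U(b)=\frac{\E[\xi_1e^{db\xi_1}]}{Z(b)},\qquad K_b(x,h)=\frac{e^{db\ip{x,h}}}{NZ(b)} .
\]
The density of $\xi_1$ is proportional to $(1-u^2)^{(d-3)/2}$, and $bu+\frac12\log(1-u^2)$ is strictly concave. Let $\hat b\to b>0$ be deterministic. By Laplace's method, $\frac1d\log Z(\hat b)\to\varphi(b)$, and the law of $\xi_1$ tilted by $e^{d\hat b\xi_1}$ has mass $e^{-\Omega(d)}$ outside any fixed neighborhood of $U(b)$. In particular $\hat U(\hat b)\to U(b)$. Uniformly over unit vectors $x,h$,
\begin{equation}\label{eq:K}
\tfrac1d\log K_{\hat b}(x,h)=b\ip{x,h}-\varphi(b)-\tfrac1\alpha+o(1).
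\end{equation}

\begin{lemma}\label{lem:soft}
Take a local pair, let $\hat b\to b>0$, and write $K=K_{\hat b}$.
\begin{enumerate}
\item[(a)] Let $\cB\subseteq[N]$ be a random set with $|\cB|/N\approx0$, and let $(x_y)_{y\in\cB}$ be unit vectors. Both may depend arbitrarily on the initial embeddings. Then $\sum_{y\in\cB}K(x_y,h_s)\approx0$.
\item[(b)] For regular $s$, $\E\sum_{y\text{ far}}K(z_y,h_s)\le1$.
\item[(c)] Suppose $U(b)<\us$ and let $\delta>0$ be small. Put $\tilde K(y,s)=K(z_y,h_s)$ if $s,y$ are regular and far and $|\ip{z_y,h_s}-U(b)|\le\delta$. Put $\tilde K(y,s)=0$ otherwise. Then $\sum_{y\text{ far}}\big(K(z_y,h_s)-\tilde K(y,s)\big)\approx0$. Moreover, with errors that are negligible in expectation,
\[
\sum_y\tilde K(y,s)\approx1,\qquad\sum_y\tilde K(y,s)z_y\approx\hat U(\hat b)h_s,\qquad\sum_s\tilde K(y,s)h_s\approx\hat U(\hat b)z_y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
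For regular $s$ and fixed $x$, we have $\E K(x,h_s)=1/N$. Far vectors are independent, so (b) follows.

(a) Split the regular $s$ into $O(1)$ classes, within each of which the sets are disjoint and hence the $h_s$ are independent. Fix a class and a unit vector $x$, and let $Y_s=\min\{1,K(x,h_s)\}$. Then
\[
\E e^{\sum_s Y_s}\le\prod_s(1+2\E Y_s)\le e^2,\qquad\text{so}\qquad\Pr\Big[\sum_sY_s\ge d^2\Big]\le e^{2-d^2}.
\]
The sphere has a $\frac1d$-net of size at most $(3d)^d$, and moving $x$ to the net changes $K$ by a factor of at most $e^{\hat b}$. By a union bound, except with negligible probability,
\[
\sup_{\|x\|=1}\ \sum_{s\text{ regular}}\min\{1,K(x,h_s)\}=O(d^2).
\]
On this event,
\[
\frac1N\sum_{s\text{ regular}}\min\Big\{1,\sum_{y\in\cB}K(x_y,h_s)\Big\}\le O(d^2)\frac{|\cB|}N\approx0.
\]

(c) Fix a regular $s$. The expectation of $\sum_{y\text{ far}}(K-\tilde K)$ is at most the fraction of irregular $y$ plus the tilted mass outside $U(b)\pm\delta$. Both are negligible. By \eqref{eq:psi} and \eqref{eq:K},
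\[
\max\tilde K\le\exp\big(-d\,[\psi(U(b))-b\delta-o(1)]\big),
\]
which is negligible for small $\delta$ because $\psi(U(b))>0$.

Condition on the initial embeddings in the set of $s$. This fixes $h_s$ and leaves each regular far $z_y$ uniform. By symmetry about the axis $h_s$, the first two sums have conditional means $1$ and $\hat U(\hat b)h_s$, up to negligible errors. Each summand is conditionally independent of all but $O(1)$ others. The conditional variances are thus $O(\sum_y\E\tilde K(y,s)^2)=O(\max\tilde K)$. For irregular $s$ the sums are zero, so the error is at most $1$. The third sum is the second with the two families exchanged.
\end{proof}

\begin{lemma}\label{lem:ceil}
Take a local pair and random unit vectors $x_y\approx z_y$. Then
\[
\max_{y\text{ near }s}\|x_y-z_y\|\approx0\qquad\text{and}\qquad\max_{y\text{ far from }s}\ip{x_y,h_s}\simeq\us .
\]
\end{lemma}

\begin{proof}
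For small $\gamma$, the set $\cB=\{y:\|x_y-z_y\|>N^{-\gamma}\}$ has $|\cB|/N\approx0$. Each $y$ is near $O(1)$ subjects, which gives the first claim.

Let $u\in(\us,1)$ and choose $b$ with $U(b)=u$. By \eqref{eq:psi} and \eqref{eq:K}, $\ip{x,h}\ge u$ implies $K_b(x,h)\ge e^{\Omega(d)}$. By Lemma~\ref{lem:soft}(b) and Markov's inequality, typically no far $z_y$ reaches cosine $u$ with $h_s$. By Lemma~\ref{lem:soft}(a), neither does any $x_y$ with $y\in\cB$. This proves the upper bound.

Now let $u\in(0,\us)$ and $U(b)=u$. Lemma~\ref{lem:soft}(c) gives $\sum_y\tilde K(y,s)\approx1$. Part (a), applied to the vectors $z_y$, gives $\sum_{y\in\cB}\tilde K(y,s)\approx0$. So typically some far $y\notin\cB$ has $\ip{z_y,h_s}\ge u-\delta$. This proves the lower bound.
\end{proof}

\subsection{A Local Process}

We will compare training with a process that has no softmax. Start from $z_v^0=x_v^0$ and $\hat a_0=a_0$. With $\chi_t$ taken from \eqref{eq:rec}, $\hat b_t=\hat a_t^p$ and $\hat u_t=\hat U(\hat b_t)$, let
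\begin{equation}\label{eq:local}
\begin{aligned}
z_v^{t+1}&=\Pi\Big(z_v^t+\chi_t\eta\hat b_t\sum_{v'\sim v}\big(V_{vv'}z^t_{v'}-\hat u_tz_v^t\big)\Big),\\
\hat a_{t+1}&=(1-\eta\lambda)\hat a_t+\eta\chi_t(\hat c_t-\hat u_t)\hat a_t^{p-1}.
\end{aligned}
\end{equation}
The sum runs over the $\Delta$ edge ends at $v$. To define $\hat c_t$, let $\zeta^t$ follow the first line on the infinite $\Delta$-regular tree, with all edge matrices equal to $I$ and i.i.d.\ uniform initial vectors. Then $\hat c_t=\E\ip{\zeta^t_v,\zeta^t_{v'}}$ for adjacent $v,v'$. The hatted numbers are deterministic, and $z_v^t$ depends only on the initial embeddings within distance $t$ of $v$.

\begin{lemma}\label{lem:local}
For fixed $t$, we have $\hat a_t\to a_t$, $\hat u_t\to u_t$ and $\hat c_t\to c_t(1)$. For a good vertex $o$:
\begin{enumerate}
\item[(i)] $z_o^t$ is uniform, and $\E[z_v^t(z_o^t)^\top]=\hat c_tV_{vo}/d$ for each neighbor $v$;
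\item[(ii)] for $v$ at a fixed distance $j$ from $o$, and uniformly over deterministic orthogonal $M$,
\[
\ip{z_v^t,Mz_o^t}\simeq c_t(j)\,\tr(V_{ov}M)/d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In the tree around $o$, we have $V_{ov}V_{vv'}=V_{ov'}$ for adjacent $v,v'$. The vectors $V_{ov}z_v^t$ therefore follow \eqref{eq:local} with identity matrices, and they start i.i.d.\ uniform. Within distance $n-t$ of $o$, they have the joint law of $\zeta^t$. That law is invariant under applying one orthogonal matrix to all vectors. Hence $\zeta_o^t$ is uniform, and $\E[\zeta_v^t(\zeta_o^t)^\top]$ is a multiple of $I$. For a neighbor $v$ its trace is $\hat c_t$. This proves (i).

Concentration of Lipschitz functions on the sphere gives
\begin{equation}\label{eq:conc}
\ip{\zeta_v^0,M\zeta_{v'}^0}\simeq\mathbf 1\{v=v'\}\tr(M)/d .
\end{equation}
We claim by induction that $\hat a_t\to a_t$ and
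\[
\zeta_v^t\simeq\big(f_t(\cA)^2\big)_{oo}^{-1/2}\sum_{v'}f_t(\cA)_{vv'}\,\zeta^0_{v'} ,
\]
where the sum has $O(1)$ terms. Assume this at time $t$. Then \eqref{eq:ct} and \eqref{eq:conc} give $\ip{\zeta_v^t,M\zeta_o^t}\simeq c_t(j)\tr(M)/d$. This proves (ii), on replacing $M$ by $V_{ov}M$. It also gives $\hat c_t\to c_t(1)$. Since $\hat u_t\to u_t$, we get $\hat a_{t+1}\to a_{t+1}$.

Before normalization, the update of $\zeta_v^t$ is $(1-\chi_t\eta\Delta b_tu_t)\big((I+\varepsilon_t\cA)\zeta^t\big)_v+o(1)$. Its norm is at least $1-2\eta\Delta\hat b_t\ge1/3$ for large $N$. Computing this norm by \eqref{eq:conc} and dividing by it gives the claim at time $t+1$.
\end{proof}

Fix $w\in[R]^k$, with $k=1$ in the untied case, and let $h_s=V_wz_s^t$. Attach to $h_s$ the ball of radius $t+k$ around $s$, and to $z_y^t$ the ball of radius $t$ around $y$. By Lemma~\ref{lem:local}(i) this is a local pair, in which $g_w(s)$ is near $s$.

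\begin{lemma}\label{lem:near}
For this pair, $\ip{z^t_{g_w(s)},h_s}\simeq c_t(k)$. For each $\delta>0$, typically every other near $y$ satisfies
\[
\ip{z^t_y,h_s}\le\max\{c_t(k)/3,\ c_t(k+1)\}+\delta .
\]
The maximum is at most $c_t(k)$, and is strictly smaller if $c_t(k)>0$.
\end{lemma}

\begin{proof}
Let $s$ be good. A near $y$ is reached from $s$ along a unique reduced word $w'$ of some length $j\le2t+k$, and $V_{sy}=V_{w'}^\top$. By Lemma~\ref{lem:local}(ii),
\[
\ip{z_y^t,h_s}\simeq c_t(j)\tr(V_{w'}^\top V_w)/d.
\]
For $w'=w$ this is $c_t(k)$. For other words with $j\le k$, use Lemma~\ref{lem:trace}. For $j>k$, and for the last claim, use Lemma~\ref{lem:tree}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

We prove by induction on $t$ that
\begin{equation}\label{eq:track}
x_v^t\approx z_v^t\qquad\text{and}\qquad\theta^t\approx\theta(\hat a_t).
\end{equation}
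Both are equalities at $t=0$. Assume them at time $t$, and drop the time index. We may work on the event that $\theta$ is within a negligible distance of $\theta(\hat a)$. There, Lemma~\ref{lem:block} applies, and $F_r(x)-\hat bV_rx$ is negligible uniformly on the sphere.

\paragraph{Step 1: The gradients.} Define
\[
e_{s,r}=x_{g_r(s)}-\sum_yP_r(y\mid s)x_y,\qquad e'_{y,r}=F_r\big(x_{g_r^{-1}(y)}\big)-\sum_sP_r(y\mid s)F_r(x_s).
\]
Differentiating the loss gives
\begin{equation}\label{eq:grad}
\begin{gathered}
-\tfrac{NR}d\nabla_{x_v}\cL=\sum_rM_r^\top e_{v,r}+\sum_re'_{v,r},\\
-\nabla_{M_r}\cL=\frac d{NR}\sum_se_{s,r}x_s^\top,\qquad-\nabla_{m_r}\cL=\frac d{NR}\sum_se_{s,r}.
\end{gathered}
\end{equation}
In the untied model, input vertices receive only the first sum in the first line, and output vertices only the second. We will show that
\begin{equation}\label{eq:res}
e_{s,r}\approx\chi\,\big(z_{g_r(s)}-\hat uV_rz_s\big),\qquad e'_{y,r}\approx\chi\hat b\,\big(V_rz_{g_r^{-1}(y)}-\hat uz_y\big).
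\end{equation}

Fix $r$. Use the local pair with $h_s=V_rz_s$, the kernel $K=K_{\hat b}$, and the set $\cB=\{y:\|x_y-z_y\|>N^{-\gamma}\}$ for small $\gamma$. The true softmax $P_r(\cdot\mid s)$ is proportional to
\[
K'(y,s)=e^{d\ip{x_y,F_r(x_s)}}\big/\big(NZ(\hat b)\big).
\]
We have $F_r(x_s)\approx\hat bh_s$. So for typical $s$, uniformly in $y$, the ratio $K'(y,s)/K(x_y,h_s)$ is within a negligible amount of $1$. The same holds for $K'(y,s)/K(z_y,h_s)$, uniformly in $y\notin\cB$. Typically no $y\in\cB$ is near $s$, and Lemma~\ref{lem:soft}(a) gives
\begin{equation}\label{eq:bad}
\sum_{y\in\cB}\big(K'(y,s)+K(z_y,h_s)\big)\approx0 .
\end{equation}

\paragraph{Step 2: The case $\ell_t>0$.} Lemma~\ref{lem:rec}(ii) gives $U(b_t)<\us$, so Lemma~\ref{lem:soft}(c) applies. By Lemma~\ref{lem:near} and \eqref{eq:K}, each of the $O(1)$ near terms $K(z_y,h_s)$ is typically at most $e^{-d\ell_t/2}$. Combining this with \eqref{eq:bad} and Lemma~\ref{lem:soft}(c) gives $\sum_y|K'(y,s)-\tilde K(y,s)|\approx0$. Hence $\sum_yK'(y,s)\approx1$, and
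\[
\Gamma_s:=\sum_y\big|P_r(y\mid s)-\tilde K(y,s)\big|\approx0,\qquad P_r(\cB\mid s)\approx0 .
\]
Since $\Gamma_s\le2+|\sum_y\tilde K(y,s)-1|$, the expectation of $\Gamma_s$ is negligible too. For the sum over answers, we obtain
\[
\sum_yP_r(y\mid s)x_y\approx\sum_yP_r(y\mid s)z_y\approx\sum_y\tilde K(y,s)z_y\approx\hat uh_s .
\]
For the sum over subjects, we use that each $P_r(\cdot\mid s)$ has total mass $1$:
\begin{equation}\label{eq:col}
\frac1N\sum_y\Big\|\sum_sP_r(y\mid s)F_r(x_s)-\hat b\sum_s\tilde K(y,s)h_s\Big\|
\le\frac1N\sum_s\big(\|F_r(x_s)-\hat bh_s\|+\hat b\,\Gamma_s\big)\approx0 .
\end{equation}
Markov's inequality and Lemma~\ref{lem:soft}(c) give $\sum_sP_r(y\mid s)F_r(x_s)\approx\hat b\hat uz_y$. This proves \eqref{eq:res}.

Since $\sum_yK'(y,s)\approx1$, Lemma~\ref{lem:near} and \eqref{eq:K} also give $-\frac1d\log P_r(g_r(s)\mid s)\simeq\ell_t$. The loss of every fact is $O(d)$, so averaging gives $\cL/d\simeq\ell_t$.

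\paragraph{Step 3: The case $\ell_t<0$.} Now $c_t(1)>0$. For typical $s$, Lemma~\ref{lem:near} and \eqref{eq:K} give $K'(g_r(s),s)\ge e^{d|\ell_t|/2}$, and every other near term is smaller than this one by a factor $e^{\Omega(d)}$. By Lemma~\ref{lem:soft}(b), Markov's inequality and \eqref{eq:bad}, the far terms typically sum to at most $e^{d|\ell_t|/4}$. Thus $P_r(g_r(s)\mid s)\approx1$. It follows that $\cL\approx0$ and $e_{s,r}\approx0$. Inequality \eqref{eq:col}, with $\mathbf 1\{y=g_r(s)\}$ in place of $\tilde K(y,s)$, gives $e'_{y,r}\approx0$. This is \eqref{eq:res} with $\chi=0$.

\paragraph{Step 4: The update.} Insert \eqref{eq:res} into the first line of \eqref{eq:grad}. Before normalization, the update of $x_v$ is $\approx$ that of $z_v$ in \eqref{eq:local}. The latter has norm at least $1/3$, so $x_v^{t+1}\approx z_v^{t+1}$.

Next consider the matrices $(z_{g_r(s)}-\hat uV_rz_s)z_s^\top$ for $s\in[N]$. They are bounded in Frobenius norm, and each is independent of all but $O(1)$ others. Their average therefore has variance $O(1/N)$. By Lemma~\ref{lem:local}(i), their mean is $(\hat c-\hat u)V_r/d$ for good $s$. In the same way, the vectors $z_{g_r(s)}-\hat uV_rz_s$ have mean zero when $s$ and $g_r(s)$ are good, and their average is $\approx0$. Averaging \eqref{eq:res} over $s$ gives
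\[
-\nabla_{M_r}\cL\approx\chi(\hat c-\hat u)V_r/R,\qquad\nabla_{m_r}\cL\approx0 .
\]
By Lemma~\ref{lem:block} and its derivative bounds, $\theta^{t+1}\approx\theta(\hat a_{t+1})$. This proves \eqref{eq:track}.

Part 1 of the theorem is contained in \eqref{eq:track}. Part 2 follows from \eqref{eq:track}, Lemma~\ref{lem:local}(ii) and Markov's inequality, since balls of radius $j$ have bounded size. Part 3 was shown in Steps 2 and 3. The last two claims follow from Lemmas~\ref{lem:tree} and~\ref{lem:rec}. \qed

\subsection{Proofs of Theorems~\ref{thm:one} and~\ref{thm:multi}}\label{app:recall}

\paragraph{Thresholds.} Fix $t$ and $w\in[R]^k$, with $k=1$ in the untied case. By \eqref{eq:track} and Lemma~\ref{lem:block}, the final hidden state in \eqref{eq:loop} is $\approx h_s=V_wz_s^t$. Replacing it by $h_s$ changes all scores by a negligible amount, uniformly in $y$. Lemmas~\ref{lem:ceil} and~\ref{lem:near} now give three facts.
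\begin{itemize}
\item The correct answer has score $\simeq c_t(k)$.
\item The best far answer has score $\simeq\us$.
\item If $c_t(k)>0$, all incorrect near answers typically score below $c_t(k)$ by a fixed gap.
\end{itemize}
So the prediction is typically correct if $c_t(k)>\us$, and typically wrong if $c_t(k)<\us$. Equality was excluded. Markov's inequality and a union bound over the $R^k$ words turn these statements into success and failure.

Let $t_k=\inf\{t:c_t(k)>\us\}$. By Lemmas~\ref{lem:tree} and~\ref{lem:rec}, $c_t(k)$ is nonincreasing in $k$ and increases in $t$ to $\Xi(k)$. Hence the model succeeds exactly at the steps $t\ge t_k$, the times $t_k$ are nondecreasing, and $t_k<\infty$ exactly when $\Xi(k)>\us$. The estimate on $\alpha_k$ follows from $x\le-\log(1-x)\le x/(1-x)$ at $x=\Xi(k)^2$. This proves Theorem~\ref{thm:multi} and part 1 of Theorem~\ref{thm:one}.

\paragraph{Superposition.} Expand the square and apply part 2 of Theorem~\ref{thm:dyn} with $j=1,2$. The average converges in probability to
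\[
1-\frac{\Delta}{\sqrt q}\,c_t(1)+\frac\Delta{4q}\big(1+q\,c_t(2)\big).
\]
Since $\Xi(1)=2\sqrt q/\Delta$ and $1+q\,\Xi(2)=4q/\Delta$, this tends to $1-2+1=0$ as $t\to\infty$.

\paragraph{Transfer.} Write $y_i=g'_i(s)$. With probability $1-o(1)$ over $g'$, for all but $O(\sqrt N)$ subjects the vertices $y_1,\dots,y_R$ are good and at pairwise distance more than $4t$ in the training graph. Fix such a $g'$. For these subjects the vectors $z^t_{y_i}$ are independent and uniform. The sum $\Sigma_s=\sum_iV_i^\top z^t_{y_i}$ is therefore rotation invariant, and $\|\Sigma_s\|\simeq\sqrt R$.

For the queried relation $r$, put $h_s=V_r\Pi(\Sigma_s)$, with any fixed convention for $\Pi(0)$. Attach to $h_s$ the balls of radius $t$ around $y_1,\dots,y_R$. Together with $(z_y^t)$ this is a local pair, and by \eqref{eq:track} the hidden state of the modified model is $\approx h_s$.

A near $y$ lies at a distance $j\le2t$ from exactly one $y_i$, and $z_y^t$ is independent of the other terms of $\Sigma_s$. Lemma~\ref{lem:local}(ii) gives
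\[
\ip{z_y^t,h_s}\simeq R^{-1/2}\,c_t(j)\,\tr\big(V_{y_iy}V_rV_i^\top\big)/d .
\]
For the correct answer $y=y_r$, this equals $R^{-1/2}$. For $y=y_i$ with $i\ne r$, it is at most $R^{-1/2}/3+o(1)$ by Lemma~\ref{lem:trace}. For $j\ge1$, it is at most $R^{-1/2}\,\Xi(1)<R^{-1/2}$. By Lemma~\ref{lem:ceil}, recall succeeds if $R^{-1/2}>\us$ and fails if $R^{-1/2}<\us$. Solving for $\alpha$ gives part 3 of Theorem~\ref{thm:one}. \qed

\end{document}
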